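# A Scaling Law for In-Context Learning Beyond the Pretraining Length

Claude

*Autonomous unpublished manuscript*

## Abstract

When documents come from a mixture of $N$ sources, a Bayesian learner with enough pretraining data incurs in-context error at most about $\log N/\tau$ on a prompt of length $\tau$. This guarantee assumes that the pretraining documents are at least as long as the prompt. We determine what happens when they are shorter. For arbitrary memoryless sources and $M$ documents of length $T\le\tau$, the minimax error is governed by

$$\min_{1\le j\le T/2}\ \left(\frac{N^{1/j}}{\tau}+\frac{1}{T\,M^{1/(4j)}}\right).$$

Our upper and lower bounds match up to logarithmic factors and a rescaling of $M$ by a polynomial in the size of the model. In particular, documents of length $O(\log N)$ support error $O(\log N\log\tau/\tau)$ at every prompt length, although identifying the mixture takes length $2N-1$. Quasi-polynomially many documents suffice for this, and in general they are necessary. The upper bound extends to mixtures of transformers that mix, and we show that it fails without a mixing condition.

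## 1 Introduction

A common explanation of in-context learning (ICL) is that pretraining supplies a collection of sources and the prompt selects one of them (Xie et al., 2022). Jeon, Lee, Lei and Van Roy (2024) made this explanation quantitative. They split the reducible error into a term for learning the mixture and a term for selecting a source, and they bound the latter by $\log N/\tau$. Their bound needs no mixing condition. It does require the prompt length $\tau$ to be at most the document length $T$.

This requirement hides a real difficulty. A long prompt is sensitive to features of the mixture that short documents do not determine. Two far-apart mixtures of $N$ sources can agree exactly on all documents of length $2N-2$ (Rabani et al., 2014). A learner can therefore fit unlimited pretraining data perfectly while holding the wrong sources. There are two easy responses: restart every $T$ tokens, which leaves an error floor of $\log N/T$, or discard pretraining and learn the source from the prompt alone.

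We show that much more is possible, and we characterize how much. Documents of length $2j$ reduce the information that the prompt must supply to about $N^{1/j}$ nats, whether or not the mixture is identifiable. Exploiting this at per-token error $\varepsilon$ takes about $(T\varepsilon)^{-4j}$ documents. The threshold $2j$ and both exponents are optimal. We assume no separation between sources, no lower bound on their weights, and no bound on likelihood ratios or alphabet size.

We first develop our main tool, a rate-distortion bound for a fixed family of distributions. We then turn to meta-learning and present the main result (Theorem 4.1), followed by an application to sparse mixtures of transformers. The appendices contain the remaining proofs.

## 2 Related Works

**In-context learning.** Besides Jeon et al. (2024), Wakayama and Suzuki (2025) and Liu et al. (2026) bound ICL error in terms of the number and length of pretraining sequences. Liu et al. separate the training and test lengths, with the test length the smaller. Cagnetta and Christensen (2026) compare predictors that do and do not know a finite dictionary of topics. Cannella et al. (2026) treat longer test sequences in Poisson empirical Bayes, where their regret bound stays at the level set by the training length. In data compression, Beirami et al. (2014) study mixtures of parametric sources with side information made of sequences as long as the target.

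**Meta-learning and mixtures.** Recovering $N$ arbitrary distributions from grouped samples takes groups of size $2N-1$ (Rabani et al., 2014; Vandermeulen and Scott, 2019). With groups of size $O(N)$, it also takes exponentially many groups (Rabani et al., 2014). Smaller groups suffice under additional structure, such as separated linear regressions (Kong et al., 2020) or a shared representation (Aliakbarpour et al., 2023).

**Techniques.** The closest work is that of Diakonikolas and Kane (2020). They use moments of order $2j$ to find degree-$j$ polynomials that vanish on $N$ hidden vectors. They then construct a Euclidean cover of the near-zero set whose log-size scales as $N^{1/j}$. We take this strategy from them. Log-loss calls for a cover in KL divergence, and our sharp dependence on $M$ calls for the optimal tolerance to moment error. We obtain both by a different argument, which combines the rank method of Alon (2009) with the KL potential of multiplicative weights, as used for example by Hardt and Rothblum (2010). Our lower bound combines BCH codes with the device of masking rare symbols by frequent ones, which comes from distribution testing (Batu et al., 2000).

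## 3 Compressing Low-Rank Families

Throughout, $N\ge3$, logarithms are natural, and $c,C$ are positive universal constants that may change between occurrences. We view distributions on a finite set $\mathcal Y$ as vectors. We write $\langle p,f\rangle=\sum_y p(y)f(y)$ and use $\mathrm{dist}$ for $\ell_1$ distance.

### 3.1 Exponential Tilts

For distributions $p,q$ with the same support, let

$$f_p=\log\frac{p+q}{2q}$$

on that support and $f_p=0$ elsewhere. The distribution $q$ will be clear from context.

**Lemma 3.1 (tilting).** *There are universal constants $0<c_1\le1\le C_1$ such that for all $|\eta|\le1/2$,*

$$\langle p-q,f_p\rangle\ge c_1\mathbf d_{\rm KL}(p\|q),\qquad \log\langle q,e^{\eta f_p}\rangle\le\eta\langle q,f_p\rangle+C_1\eta^2\,\mathbf d_{\rm KL}(p\|q).$$

*Proof.* Let $\varphi(t)=t\log t-t+1$ and $\ell(t)=\log\frac{1+t}2$. Then $\mathbf d_{\rm KL}(p\|q)=\langle q,\varphi(p/q)\rangle$ and $f_p=\ell(p/q)$. The nonnegative ratios

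$$\frac{\varphi(t)}{(t-1)\ell(t)}\qquad\text{and}\qquad\frac{\ell(t)^2e^{|\ell(t)|/2}}{\varphi(t)}$$

have finite limits at $0$, $1$ and $\infty$ and are continuous elsewhere, so both are bounded. The first ratio gives the first claim. The second gives the second claim, via $e^x\le1+x+x^2e^{|x|}$ and $\log y\le y-1$. ∎

### 3.2 A Rate-Distortion Bound

Fix a distribution $u$ and numbers $0<\kappa\le1$ and $L\ge2$. Let $\mathcal Q$ be the convex set of distributions $q$ with $\kappa u\le q\le Lu$, and let $\Lambda=\log(L/\kappa)$. Appendix A.2 shows that in our application these ratio bounds can be arranged and need not be assumed.

**Theorem 3.2 (low-rank rate-distortion bound).** *Let $\mathcal F\subset\mathcal Q$ be finite and let $j\ge1$. Suppose that a subspace $W$ of dimension at most $N$ satisfies $\mathrm{dist}(p^{\otimes j},W)\le\delta$ for all $p\in\mathcal F$. If $\epsilon>0$ and*

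$$\epsilon\ge(32/c_1)\,\Lambda\,(\sqrt N\delta)^{1/j},$$

*then there is a finitely supported prior $\nu$ on $\mathcal Q$ such that for all $p\in\mathcal F$,*

$$-\log\nu\{q:\mathbf d_{\rm KL}(p\|q)\le\epsilon\}\ \le\ CN^{1/j}\log N\,\log\left(2+\frac{\log L}{\epsilon}\right).$$

*Proof.* Let $\mu=\frac{c_1}2(8\sqrt N)^{-1/j}$. For $q\in\mathcal Q$ and $s\ge\epsilon$, define

$$\mathcal F_{q,s}=\{p\in\mathcal F:\ s/2<\mathbf d_{\rm KL}(p\|q)\le s\}.$$

For $p,p'\in\mathcal F_{q,s}$, say that $p$ *helps* $p'$ if $|\langle p'-q,f_p\rangle|\ge\mu s$.

*Step 1: any list $p_1,\dots,p_{2N}\in\mathcal F_{q,s}$ has indices $l\ne i$ such that $p_l$ helps $p_i$.* Suppose not, and set

$$h_l=\frac{f_{p_l}-\langle q,f_{p_l}\rangle}{\langle p_l-q,f_{p_l}\rangle}.$$

By Lemma 3.1, the denominator is at least $c_1s/2$. Since $|f_{p_l}|\le\Lambda$, we have

$$\langle p_l,h_l\rangle=1,\qquad|\langle p_i,h_l\rangle|^j\le\frac1{8\sqrt N}\quad(i\ne l),\qquad\|h_l\|_\infty\le\frac{4\Lambda}{c_1s}.$$

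Choose $w_i\in W$ within $\delta$ of $p_i^{\otimes j}$ and let $A_{il}=\langle w_i,h_l^{\otimes j}\rangle$. The hypothesis on $\epsilon$ gives

$$\left|A_{il}-\langle p_i,h_l\rangle^j\right|\le\delta\left(\frac{4\Lambda}{c_1s}\right)^j\le\frac1{8\sqrt N}.$$

Every entry of $A-I$ thus has magnitude at most $1/(4\sqrt N)$, so $\|A-I\|_F^2\le N/4$. However, $A$ has rank at most $N$. Its kernel has dimension at least $N$, which forces $\|A-I\|_F^2\ge N$, a contradiction.

*Step 2: a single random choice can help any member.* Draw the list iid from any distribution on $\mathcal F_{q,s}$. By Step 1 and a union bound, $p_1$ helps $p_2$ with probability at least $1/(4N^2)$. By the minimax theorem for finite games, there is a distribution $\sigma_{q,s}$ on $\mathcal F_{q,s}$ such that each fixed $p'\in\mathcal F_{q,s}$ is helped by $p\sim\sigma_{q,s}$ with probability at least $1/(4N^2)$.

*Step 3: help yields progress.* Suppose that $p$ helps $p'$. Let $\eta=\pm\mu/(2C_1)$ have the sign of $\langle p'-q,f_p\rangle$. Let $q_\eta\propto qe^{\eta f_p}$, and let $q^+$ minimize $\mathbf d_{\rm KL}(\cdot\|q_\eta)$ over $\mathcal Q$. Then

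$$\begin{aligned}
\mathbf d_{\rm KL}(p'\|q^+)&\overset{(a)}\le\mathbf d_{\rm KL}(p'\|q_\eta)\\
&=\mathbf d_{\rm KL}(p'\|q)-\eta\langle p',f_p\rangle+\log\langle q,e^{\eta f_p}\rangle\\
&\overset{(b)}\le s-|\eta|\mu s+C_1\eta^2s\\
&=\left(1-\frac{\mu^2}{4C_1}\right)s,
\end{aligned}$$

where $(a)$ is the Pythagorean inequality for projection onto a convex set containing $p'$ (Csiszár, 1975), and $(b)$ uses Lemma 3.1.

*Step 4: the prior.* Let $q_0=u$ and $s_i=(1-\mu^2/(4C_1))^i\log L$. While $s_i>\epsilon$, draw $p\sim\sigma_{q_i,s_i}$, draw $\eta$ uniformly from $\{0,\pm\mu/(2C_1)\}$, and obtain $q_{i+1}$ by tilting and projecting as above. If $\mathcal F_{q_i,s_i}$ is empty, set $q_{i+1}=q_i$. Let $\nu$ be the law of the last iterate.

Fix $p'\in\mathcal F$. The inequality $\mathbf d_{\rm KL}(p'\|q_i)\le s_i$ holds at $i=0$. Each step preserves it with conditional probability at least $1/(12N^2)$. Indeed, $\eta=0$ suffices if the divergence is at most $s_i/2$, and Steps 2 and 3 apply otherwise. Since $\mu^{-2}\le CN^{1/j}$, there are at most $CN^{1/j}\log(2+\epsilon^{-1}\log L)$ steps. The claim follows. ∎

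## 4 Meta-Learning from Short Documents

### 4.1 Data Generating Process

A *source* $\theta$ is a stationary process on a finite alphabet in which each token depends on the past only through the previous $K$ tokens. We write $p^t_\theta$ for the law of $t$ consecutive tokens. A source is *memoryless* if $K=0$. This case covers prompts made of iid demonstrations, with each input-output pair treated as a token.

The learner knows a class $\Theta$ of at most $e^B$ sources, where $B\ge2$. For example, $\Theta$ may consist of all transformers of a given architecture whose weights are stored in $B$ nats. The learner does not know the mixture $\psi$, which is a distribution on $\Theta$.

Sources $\theta_1,\dots,\theta_{M+1}$ are drawn iid from $\psi$, and each independently generates one sequence. The first $M$ sequences are documents of length $T\ge2$ and form the corpus $H=(D_1,\dots,D_M)$. The last is a prompt $D_{M+1}$ of length $\tau\ge T$.

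### 4.2 In-Context Error

An algorithm $\pi$ maps $H$ to a distribution $Q_H$ on prompts, and its conditionals are the next-token predictions. The average log-loss in excess of the irreducible error is

$$\mathcal L(\pi,\psi)=\frac1\tau\,\mathbb E\left[\mathbf d_{\rm KL}\big(p^\tau_{\theta_{M+1}}\,\|\,Q_H\big)\right].$$

We study

$$\mathcal L^*_{M,T,\tau}=\sup_\Theta\ \inf_\pi\ \sup_\psi\ \mathcal L(\pi,\psi).$$

Here $\Theta$ ranges over classes of at most $e^B$ memoryless sources on any finite alphabet, and $\psi$ ranges over mixtures with at most $N$ atoms.

Under a prior on $\psi$, the posterior predictive is optimal and has error $\mathbb I(D_{M+1};\theta_{M+1}|H)/\tau$. Our upper bounds therefore apply to it under every prior on such mixtures. Our lower bounds come from explicit priors, so they apply to the Bayesian error as well.

### 4.3 Achievable Error

Define

$$\mathcal E(M)=\min\Bigg\{\frac1T,\ \ \frac B\tau,\ \ \min_{1\le j\le T/2}\Bigg(\underbrace{\frac{N^{1/j}}\tau}_{\substack{\text{in-context}\\\text{estimation}}}+\underbrace{\frac1{T\,M^{1/(4j)}}}_{\substack{\text{meta}\\\text{estimation}}}\Bigg)\Bigg\},$$

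where $j$ is an integer. The first two entries correspond to restarting and to discarding the corpus.

**Theorem 4.1 (Main Result).** *For all $\tau\ge T\ge2$ and $M\ge(NB)^7$,*

$$c\,\mathcal E(M)\ \le\ \mathcal L^*_{M,T,\tau}\ \le\ C\log N\,\log(N\tau)\ \mathcal E\!\left(\frac M{(NB)^7}\right).$$

The upper bound follows from a more general result that allows dependent tokens and mixtures with a tail. Let $\beta(g)$ be the supremum, over sources in $\Theta$ and pairs of finite stretches separated by $g$ tokens, of the total variation distance between their joint law and the product of their laws. Memoryless sources have $\beta(0)=0$.

**Theorem 4.2 (upper bound).** *Let integers $1\le j\le\log_2N$, $b\ge\max\{1,2K\}$ and $g\ge0$ satisfy $2j(b+g)\le T$. Let $\zeta\ge0$, set $\xi=M^{-1/2}+\beta(g)+\zeta$, and suppose that $(NB)^7\xi^2\le1$. There is an algorithm $\pi$ such that*

$$\mathbb E\,\mathcal L(\pi,\psi)\le C\,\frac{N^{1/j}\log N\log\tau}\tau+C\,\frac{\log(N\tau)}b\left((NB)^7\xi^2\right)^{1/(4j)}$$

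*for every fixed or random $\psi$ whose expected mass outside its $N$ heaviest atoms is at most $\zeta$. Under the same conditions, another algorithm has error at most $C\log(N\tau)/b$.*

The algorithm fits a mixture of $N$ sources but does not predict with it. It keeps only the span of the $j$th tensor powers of the fitted sources. Theorem 3.2 then supplies a prior that serves every source compatible with that span. The proof is in Appendix A.

**Theorem 4.3 (lower bound).** *For $j\ge1$, let $\rho_j=1/(4TM^{1/(4j)})$ if $2j\le T$, and let $\rho_j=1$ otherwise. With the convention $N^{1/0}=\infty$,*

$$\mathcal L^*_{M,T,\tau}\ge c\min\left\{\frac B\tau,\ \frac{N^{1/(j-1)}}\tau,\ \rho_j\right\}.$$

In words, a learner whose documents are too short or too few for level $j$ is held at level $j-1$. The proof is in Appendix B.1.

*Proof of Theorem 4.1.* For the upper bound, apply Theorem 4.2 with $g=\zeta=0$ and $b=\lfloor T/(2j)\rfloor\ge T/(4j)$. This handles every index $j\le\log_2N$. Larger indices improve on $j_0=\lfloor\log_2N\rfloor$ by at most a factor of $4$, because $N^{1/j_0}\le4$ and the meta term is nondecreasing in $j$. The last claim of Theorem 4.2 with $j=1$ gives the entry $1/T$. The uniform mixture over $\Theta$ gives the entry $B/\tau$.

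For the lower bound, write $\mathcal E=\mathcal E(M)$. Let $j$ be the least index at most $T/2$ whose meta term is at least $\mathcal E/2$. If there is none, let $j=\lfloor T/2\rfloor+1$. In either case $\rho_j\ge\mathcal E/8$. If $j>1$, the meta term at $j-1$ is below $\mathcal E/2$, so $N^{1/(j-1)}/\tau\ge\mathcal E/2$. Since also $B/\tau\ge\mathcal E$, Theorem 4.3 completes the proof. ∎

We next describe what it takes to approach the error $\log N/\tau$ of an oracle that knows $\psi$.

**Corollary 4.4 (near-oracle error).**

1. *If $T\ge2\lfloor\log_2N\rfloor$ and $M\ge(NB)^7\tau^{4\log_2N}$, then $\mathcal L^*_{M,T,\tau}\le C\log N\log\tau/\tau$.*
2. *There is a universal constant $C_2$ such that, if $\mathcal L^*_{M,T,\tau}\le A/\tau$ with $A\ge1$ and $C_2A\le\min\{B,\tau/T\}$, then*

$$T\ge\frac{2\log N}{\log(C_2A)}\qquad\text{and}\qquad M\ge\left(\frac{\tau}{C_2AT}\right)^{4\log N/\log(C_2A)}.$$

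*Proof.* For the first claim, apply Theorem 4.2 with $j=\lfloor\log_2N\rfloor$, $b=1$ and $g=\zeta=0$.

For the second, let $c\le1$ be the constant in Theorem 4.3. Set $C_2=4/c$ and $j=1+\lfloor\log N/\log(C_2A)\rfloor$. Both $B$ and $N^{1/(j-1)}$ exceed $A/c$, so Theorem 4.3 forces $\rho_j\le C_2A/(4\tau)<1$. Hence $2j\le T$ and $M\ge(\tau/(C_2AT))^{4j}$. ∎

The factor $\log\tau$ in the first claim cannot be removed.

**Theorem 4.5 (logarithmic price of extrapolation).** *If an integer $k\ge1$ satisfies $\binom{T+k}k\le N$, $\tau\ge256k$ and $B\ge k\log\tau$, then for every $M$,*

$$\mathcal L^*_{M,T,\tau}\ge\frac{c\,k\log(\tau/k)}\tau.$$

The proof is in Appendix B.2. For large $N$ and $T=2\lfloor\log_2N\rfloor$, we may take $k=\lfloor0.1\log_2N\rfloor$. If $\tau\ge T^2$, $B\ge\log N\log\tau$, and $M$ is as in the first claim of Corollary 4.4, the minimax error is therefore $\log N\log\tau/\tau$ up to universal constants.

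### 4.4 Sparse Mixture of Transformers

We now consider the Dirichlet mixture of Jeon et al. (2024), with finite-precision weights and with each transformer run in stationarity. Let $\Theta$ be a class of such transformers with context length $K\ge1$. Suppose that $\beta(g)\le2^{-\lfloor g/t_{\rm mix}\rfloor}$ for an integer $t_{\rm mix}\ge1$. The $N$ components are drawn from $\Theta$ in any manner, and their mixture weights are $\mathrm{Dirichlet}(R/N,\dots,R/N)$ with $R\ge1$.

**Corollary 4.6 (mixture of transformers on long prompts).** *Let $M\ge3$, $n=\lceil(R+1)\log M\rceil$ and $j=\lfloor\log_2n\rfloor$. If*

$$M\ge9(nB)^7\tau^{4j}\qquad\text{and}\qquad T\ge2j\left(2K+t_{\rm mix}\lceil\log_2M\rceil\right),$$

*then*

$$\frac{\mathbb I(D_{M+1};\theta_{M+1}|H)}\tau\le\frac{C\log n\log\tau}\tau.$$

*Proof.* In size-biased order, the mixture weights arise by stick breaking with independent $\mathrm{Beta}(1+R/N,\ R-iR/N)$ fractions for $i<N$ (Pitman, 2006, Chapter 3). Each fraction has mean at least $1/(R+1)$. The expected mass outside the $n$ heaviest atoms is thus at most $e^{-n/(R+1)}\le1/M$.

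Apply Theorem 4.2 with $n$ in place of $N$, $\zeta=1/M$, $b=2K$ and $g=t_{\rm mix}\lceil\log_2M\rceil$, so that $\xi^2\le9/M$. The posterior predictive does at least as well as the resulting algorithm. ∎

The conditions can be met with $\log M=O(\log^2(RB\tau))$ and $T=O((K+t_{\rm mix})\log^3(RB\tau))$. The document length then grows only polylogarithmically with the prompt length.

Jeon et al. need no mixing condition when $\tau\le T$. For longer prompts, some restriction on the dependence is unavoidable.

**Theorem 4.7 (error floor without mixing).** *If $B\ge\lfloor\tau/T\rfloor\log N$, there is a class of at most $e^B$ stationary sources with $K=1$ such that, for every $M$ and every algorithm $\pi$, some mixture $\psi$ with $N$ atoms has $\mathcal L(\pi,\psi)\ge\log N/(2T)$.*

The proof is in Appendix B.3.

### 4.5 Discussion of Results

First, ICL does not require pretraining to recover the sources. With unlimited data, documents of length $2,4,6,\dots$ leave about $N,\sqrt N,N^{1/3},\dots$ nats for the prompt to supply. At length $O(\log N)$ the learner is within a factor $\log\tau$ of the oracle bound, while the mixture can remain unidentifiable up to length $2N-2$.

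Second, a finite corpus changes the exponent of the in-context learning curve. For every $j$, the weighted AM-GM inequality gives

$$\frac{N^{1/j}}\tau+\frac1{TM^{1/(4j)}}\ \ge\ \frac1T\left(\frac T\tau\right)^{\omega},\qquad\omega=\frac{\log M}{\log M+4\log N}.$$

Equality holds up to a factor of two at $\tau=T(MN^4)^{1/(4j)}$. The inner minimum in $\mathcal E$ is thus a staircase whose lower corners follow a power law. Its exponent approaches the oracle value of one only as $\log M/\log N$ grows.

## 5 Conclusion

We have characterized how the number and length of pretraining documents limit in-context learning on longer prompts from an unknown finite mixture. The bounds differ by logarithmic factors and by the factor $(NB)^7$ in the number of documents, which we have not optimized. They concern the worst class of sources, and particular classes may need fewer documents. Our algorithm is not computationally efficient in general. It remains open whether gradient-trained transformers attain these rates.

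## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. arXiv:2312.13978, 2023.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.
- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.
- T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing that distributions are close. FOCS, 2000.
- A. Beirami, L. Huang, M. Sardari, F. Fekri. Universal compression of a mixture of parametric sources with side information. arXiv:1411.7607, 2014.
- F. Cagnetta, C. Christensen. In-context learning before specialisation: theory of learning in a solvable topic model. arXiv:2610.21901, 2026.
- N. Cannella, A. Teh, Y. Han, Y. Polyanskiy. Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136, 2026.
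- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- H. J. Jeon, J. Lee, Q. Lei, B. Van Roy. An information-theoretic analysis of in-context learning. arXiv:2401.15530, 2024.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.
- C. Liu, C. Xie, F. Tan, Y. Zeng, L. Zhu. A unified framework for in-context learning with causal and masked language models. arXiv:2607.04081, 2026.
- F. J. MacWilliams, N. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
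- J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.
- Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. ITCS, 2014.
- R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.
- T. Wakayama, T. Suzuki. In-context learning is provably Bayesian inference: a generalization theory for meta-learning. arXiv:2510.10981, 2025.
- S. M. Xie, A. Raghunathan, P. Liang, T. Ma. An explanation of in-context learning as implicit Bayesian inference. ICLR, 2022.

## A Upper Bound

This appendix proves Theorem 4.2. Write $p_\theta=p^b_\theta$ for the law of a block of $b$ tokens, and set

$$\delta=(NB)^{3/4}\xi^{1/2},\qquad\Delta=NB\delta=\left((NB)^7\xi^2\right)^{1/4}\le1,\qquad\kappa=\frac1\tau,\qquad\Lambda=\log(3N\tau).$$

### A.1 Learning a Subspace

**Lemma A.1 (compatible sources).** *The corpus determines a subspace $W$, spanned by at most $N$ vectors of the form $p_\theta^{\otimes j}$, such that the set $S=\{\theta\in\Theta:\mathrm{dist}(p_\theta^{\otimes j},W)\le\delta\}$ satisfies $\mathbb P(\theta_{M+1}\notin S)\le C/B$.*

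*Proof.* Condition on $\psi$, and let $\zeta_\psi$ be its mass outside its $N$ heaviest atoms. From each document, extract $2j$ blocks of length $b$ separated by gaps of length $g$. These tuples are iid with some law $m$. For a mixture $\phi$, let $m_\phi=\sum_\theta\phi(\theta)p_\theta^{\otimes2j}$. Decoupling one block at a time gives $\|m-m_\psi\|_1\le4j\beta(g)$.

We use Yatracos's minimum distance estimator over mixtures with at most $N$ atoms. Let $V$ be the VC dimension of the sets $\{m_\phi>m_{\phi'}\}$, as $\phi,\phi'$ range over these mixtures. The estimator returns such a mixture $\hat\psi$ with

$$\mathbb E\|m_{\hat\psi}-m\|_1\le3\inf_\phi\|m_\phi-m\|_1+C\sqrt{(V+1)/M}$$

(Devroye and Lugosi, 2001, Chapters 3, 4 and 6).

Once the supports of $\phi$ and $\phi'$ are fixed, these sets are positivity sets of a linear space of dimension at most $2N$. If $V\ge2N$, Sauer's lemma gives $2^V\le e^{2NB}(eV/(2N))^{2N}$. Hence $V\le CNB$. With $\gamma=\|m_{\hat\psi}-m_\psi\|_1$, we obtain

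$$\mathbb E[\gamma\,|\,\psi]\le C\left(\sqrt{NB/M}+j\beta(g)+\zeta_\psi\right).$$

Since $j\le C\sqrt N$, it follows that $\mathbb E\gamma\le C\sqrt{NB}\,\xi$.

Let $W$ be the span of $p_\theta^{\otimes j}$ over the support of $\hat\psi$. Fix any $\theta\in\Theta$. By duality, there is $h\perp W$ with $\|h\|_\infty\le1$ and $\langle p_\theta^{\otimes j},h\rangle=\mathrm{dist}(p_\theta^{\otimes j},W)$. Then

$$\psi(\theta)\,\mathrm{dist}(p_\theta^{\otimes j},W)^2\le\sum_{\theta'}\psi(\theta')\langle p_{\theta'}^{\otimes j},h\rangle^2=\langle m_\psi-m_{\hat\psi},h\otimes h\rangle\le\gamma.$$

Each source outside $S$ thus has weight at most $\gamma/\delta^2$. Therefore

$$\mathbb P(\theta_{M+1}\notin S)\le\zeta+N\,\mathbb E\gamma/\delta^2\le C/B.\qquad∎$$

### A.2 Constructing the Prior

**Lemma A.2 (prior on block laws).** *Given the corpus, there is a finitely supported prior $\nu'$ on block laws such that for all $\theta\in S$,*

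$$-\log\nu'\left\{q':\mathbf d_{\rm KL}(p_\theta\|q')\le C\Lambda\left(\Delta^{1/j}+1/\tau\right)\right\}\le CN^{1/j}\log N\log\tau.$$

*There is also a single block law $q'$ with $\mathbf d_{\rm KL}(p_\theta\|q')\le C\Lambda$ for all $\theta\in S$.*

*Proof.* We first construct a reference distribution. Let $W_1$ be the image of $W$ under summing out the last $j-1$ blocks. It has dimension $r$ with $1\le r\le N$. By Auerbach's lemma, it has a basis $v_1,\dots,v_r$ with $\|v_i\|_1=1$ in which each coefficient of any $v\in W_1$ has magnitude at most $\|v\|_1$. The distribution $u=\frac1r\sum_i|v_i|$ thus satisfies $|v|\le N\|v\|_1u$ pointwise for all $v\in W_1$.

Next we truncate and smooth each compatible source. Fix $\theta\in S$ and write $p=p_\theta$. Marginalization contracts $\ell_1$ distance, so $p$ is within $\delta\le1$ of some $v\in W_1$, and this $v$ has $|v|\le2Nu$. Define

$$p^-=\min\{p,2Nu\},\qquad\alpha=\|p-p^-\|_1\le\delta,\qquad\tilde p=p^-+\alpha u,\qquad\bar p=(1-\kappa)\tilde p+\kappa u.$$

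Then $\bar p$ is a distribution with $\kappa u\le\bar p\le3Nu$ and $\|\bar p-p^-\|_1\le\delta+2\kappa$.

These operations preserve low rank. We have $\|\tilde p^{\otimes j}-p^{\otimes j}\|_1\le2j\delta$. Also $\bar p=\Gamma\tilde p$, where $\Gamma$ is the Markov kernel that replaces its input by a draw from $u$ with probability $\kappa$. The map $\Gamma^{\otimes j}$ is a linear $\ell_1$ contraction that does not depend on $\theta$. Hence

$$\mathrm{dist}(\bar p^{\otimes j},\Gamma^{\otimes j}W)\le(2j+1)\delta.$$

Since $\sqrt N(2j+1)\delta\le C\Delta$, Theorem 3.2 applies to $\{\bar p_\theta:\theta\in S\}$ with $L=3N$ and $\epsilon=C\Lambda\Delta^{1/j}+(\log N)/\tau$. As $(\log L)/\epsilon\le2\tau$, it yields a prior $\nu$ with

$$-\log\nu\{q:\mathbf d_{\rm KL}(\bar p\|q)\le\epsilon\}\le CN^{1/j}\log N\log\tau.$$

Finally, we return from $\bar p$ to $p$. Let $a=|\Theta|^{-1}\sum_{\theta'}p_{\theta'}$. For $q\in\mathcal Q$, let $q'=(1-\kappa)q+\kappa a$. Then

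$$\begin{aligned}
\mathbf d_{\rm KL}(p\|q')&\overset{(a)}\le\sum p^-\log\frac{p^-}{(1-\kappa)q}+\sum(p-p^-)\log\frac{p-p^-}{\kappa a}\\
&\overset{(b)}\le\sum p^-\log\frac{\bar p}q+4\kappa+\delta(B+\log\tau)\\
&\overset{(c)}\le\mathbf d_{\rm KL}(\bar p\|q)+\Lambda(\delta+2\kappa)+4\kappa+\delta(B+\log\tau)\\
&\le\mathbf d_{\rm KL}(\bar p\|q)+C\Lambda(\Delta+1/\tau),
\end{aligned}$$

where $(a)$ is the log-sum inequality, $(b)$ uses $p^-\le\bar p/(1-\kappa)$, $\kappa\le1/2$ and $p\le e^Ba$, and $(c)$ uses $|\log(\bar p/q)|\le\Lambda$ on the support of $u$.

Let $\nu'$ be the law of $q'$ when $q\sim\nu$. Since $\Delta\le\Delta^{1/j}$, the first claim follows. For the second, take $q=u$ and use $\mathbf d_{\rm KL}(\bar p\|u)\le\log(3N)$. ∎

### A.3 Predicting the Prompt

*Proof of Theorem 4.2.* Extend a block law $q'$ to a prompt law $q'^{[\tau]}$ as follows. Draw the first $b$ tokens from $q'$. Then repeatedly draw $b-K$ further tokens from $q'$, conditioned on its first $K$ coordinates equalling the last $K$ tokens drawn. Conditionals on null events are chosen arbitrarily. Truncate the result to length $\tau$.

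This procedure uses at most $3\tau/b$ draws. By stationarity, the Markov property and the chain rule, each draw contributes at most $\mathbf d_{\rm KL}(p_\theta\|q')$ to the divergence. Thus

$$\mathbf d_{\rm KL}(p^\tau_\theta\|q'^{[\tau]})\le\frac{3\tau}b\,\mathbf d_{\rm KL}(p_\theta\|q').$$

The algorithm outputs

$$Q_H=\frac12\sum_{q'}\nu'(q')\,q'^{[\tau]}+\frac1{2|\Theta|}\sum_{\theta\in\Theta}p^\tau_\theta.$$

For $\theta\in S$, bound $Q_H$ below by the part of the first sum indexed by the set in Lemma A.2. Convexity of KL divergence then gives

$$\mathbf d_{\rm KL}(p^\tau_\theta\|Q_H)\le\log2+CN^{1/j}\log N\log\tau+\frac{C\tau\Lambda}b\left(\Delta^{1/j}+\frac1\tau\right).$$

For $\theta\notin S$, the second sum bounds the divergence by $B+\log2$. By Lemma A.1, this case contributes at most $C$ in expectation. Dividing by $\tau$ and using $\Lambda\le C\log N\log\tau$ proves the first claim. For the second claim, replace $\nu'$ by a point mass on the single block law of Lemma A.2. ∎

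## B Lower Bounds

Each proof specifies a class and a prior on $\psi$. We repeatedly use the following fact. If the prompt $D$ is generated by a random source $v$, then for every algorithm,

$$\mathbb E\,\mathbf d_{\rm KL}(p_v^\tau\|Q_H)\ \ge\ \mathbb I(v;D|H)\ \ge\ \mathbb I(v;D)-\mathbb I(v;H).\tag{1}$$

### B.1 Proof of Theorem 4.3

Write $\rho=\rho_j$. An equal mixture of two distinct constant sources shows that $\mathcal L^*_{M,T,\tau}\ge(\log2)/\tau$. We may therefore assume that $\tau\rho\ge1$.

Let $k$ be the largest power of two with $k\le B$ and $2k^{j-1}\le N-1$. Then $k\ge\frac16\min\{B,N^{1/(j-1)}\}$. There is a random vector $w\in\{\pm1\}^k$ that takes at most $2k^{j-1}$ values and in which any $2j-1$ or fewer coordinates are independent and uniform. For $k\ge2$, it is a uniform word of the dual of the extended binary BCH code of designed distance $2j$ (MacWilliams and Sloane, 1977; Alon et al., 1986). For $k=1$, it is a uniform sign.

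**The sources.** The alphabet consists of a blank and the pairs in $[k]\times\{\pm1\}$.

- For $v\in\{\pm1\}^k$, source $v$ emits a blank with probability $1-\rho$. Otherwise it emits $(i,v_i)$ with $i$ uniform.
- A *masking* source emits a blank with probability $1-1/(2T)$. Otherwise it emits a uniform pair.

There are $2^k+1\le e^B$ sources. Draw $z$ uniformly from $\{\pm1\}^k$. The mixture $\psi_z$ gives weight $1/2$ to the masking source and distributes the rest according to the law of the coordinatewise product $zw$. It has at most $N$ atoms.

**The corpus reveals little.** Let $P_z$ be the law of a document and let $\bar P=\mathbb E_zP_z$. For a document $x$ with $s$ non-blank tokens,

$$P_z(x)=\frac12\left(\frac\rho k\right)^s(1-\rho)^{T-s}\,\mathbb P_w(zw\text{ agrees with all pairs in }x)+\frac12\left(\frac1{4Tk}\right)^s\left(1-\frac1{2T}\right)^{T-s}.$$

If $s<2j$, this does not depend on $z$. In particular, $\mathbb I(z;H)=0$ when $2j>T$.

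Now suppose that $2j\le T$. We have $\mathrm{Var}_z P_z(x)\le\frac14(\rho/k)^{2s}$ and $\bar P(x)\ge\frac14(4Tk)^{-s}$. At most $(2kT)^s/s!$ documents have $s$ non-blank tokens. Hence

$$\mathbb I(z;H)\overset{(a)}\le M\sum_x\frac{\mathrm{Var}_zP_z(x)}{\bar P(x)}\le M\sum_{s\ge2j}\frac{(8T^2\rho^2)^s}{s!}\overset{(b)}\le\frac14,$$

where $(a)$ holds because the documents are iid given $z$ and KL divergence is at most $\chi^2$ divergence, and $(b)$ uses $8T^2\rho^2=\frac12M^{-1/(2j)}$.

**The prompt reveals much.** With probability $1/2$, independently of $(z,H)$, the prompt does not come from the masking source. Condition on this event. The source $v=zw$ is then uniform on $\{\pm1\}^k$, and $\mathbb I(v;H)\le\mathbb I(z;H)\le1/4$. The prompt reveals each coordinate of $v$ with probability $1-(1-\rho/k)^\tau$, so

$$\mathbb I(v;D)\ge k\left(1-e^{-\tau\rho/k}\right)\log2\ge0.43\min\{k,\tau\rho\}.$$

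Since $\min\{k,\tau\rho\}\ge1$, inequality (1) gives $\tau\mathcal L^*_{M,T,\tau}\ge0.09\min\{k,\tau\rho\}$. ∎

### B.2 Proof of Theorem 4.5

Let $G=\lfloor(\tau/k)^{1/4}\rfloor\ge4$. For $v\in\{1/G,2/G,\dots,1\}^k$, source $v$ emits $(i,y)$ with $i$ uniform on $[k]$ and $y\sim\mathrm{Bernoulli}(v_i)$. There are $G^k\le e^B$ sources.

Consider the polytope of distributions on this grid whose moments of total degree at most $T$ equal those of the uniform distribution. It is defined by nonnegativity and $\binom{T+k}k\le N$ linear equations, so each vertex has at most $N$ atoms. Write the uniform distribution as a convex combination of vertices, and draw $\psi$ with the corresponding probabilities.

The probability of any document under source $v$ is a polynomial in $v$ of degree at most $T$. All vertices therefore induce the same law on $H$. It follows that the prompt's source $v$ is uniform on the grid and independent of $H$.

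The number of occurrences of $(i,1)$ in the prompt, multiplied by $k/\tau$, is an unbiased estimate of $v_i$ with variance at most $k/\tau\le G^{-4}$. By Chebyshev's inequality, rounding it to the grid fails with probability at most $4/G^2\le1/4$. Independence of the coordinates and Fano's inequality give

$$\mathbb I(v;D)\ge\sum_{i=1}^k\mathbb I(v_i;D)\ge k\left(\frac34\log G-\log2\right)\ge\frac k4\log G.$$

The claim follows from (1). ∎

### B.3 Proof of Theorem 4.7

Let $n=\lfloor\tau/T\rfloor$. For $v\in\mathbb Z_N^n$, source $v$ runs a clock on $\mathbb Z_{nT}$ that starts at a uniform position and advances by one per token. Each token shows the clock. When the clock equals $iT$, for $0\le i<n$, the token also shows the label $v_i$. These $N^n\le e^B$ sources are stationary and have $K=1$.

Draw $z$ uniformly from $\mathbb Z_N^n$, and let $\psi_z$ be uniform on $\{z+(a,\dots,a):a\in\mathbb Z_N\}$. A document contains exactly one label, and that label is uniform given $z$ and the clock. Hence $H$ is independent of the prompt's source $v$, which is uniform on $\mathbb Z_N^n$. The prompt shows all $n$ labels. By (1), the error averaged over $z$ is at least $n\log N/\tau\ge\log N/(2T)$. ∎
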